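# Bounding Nondeterministic Bubblesort using Linear Catamorphisms Requires Logarithmic Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of verifying list programs by replacing lists with the values of catamorphisms in constrained Horn clauses. We consider *linear* catamorphisms, whose steps are definable in linear integer arithmetic. They may have universally quantified parameters, and an invariant may be any relation on their values. The *width* of an invariant is the total number of parameters and values.

Our test case is a four-clause program that repeatedly swaps some adjacent, out-of-order pair of a list and counts the swaps. For a list of length $n$ the count is at most $\binom n2$. We prove that an invariant of width $w$ cannot establish *any* bound on the count once $n\ge 3^{2w+1}$. Hence no choice of linear catamorphisms, auxiliary contracts and solver enables the transformation of De Angelis, Fioravanti, Pettorossi and Proietti to verify a bound that depends only on the length.

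The logarithmic threshold is tight. For $0<\varepsilon\le1$, an invariant of width $O(\varepsilon^{-2}\log n)$, constructed for the given $n$, proves the bound $n^{\varepsilon}\binom n2$. The exact bound takes width $\Theta(n)$.

## 1 Introduction

The validity of a program contract can be expressed as the satisfiability of a set of *constrained Horn clauses* (CHCs). Solvers work best when the clauses mention only integers and booleans. For this reason, several methods replace each list by the values of a few *catamorphisms*, such as its length, its maximum, or the number of occurrences of a parameter.

De Angelis et al. (2022) carry out this replacement by a fold/unfold algorithm, called $\mathcal T_{cata}$, and use it to verify six sorting algorithms. Katsura et al. (2025) synthesize the catamorphisms automatically, and Rustenholz et al. (2026a) use catamorphisms to extract cost recurrences.

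These methods are sound but may fail on correct programs. One then looks for a better catamorphism, supplies another lemma, or settles for a weaker contract. We show that, for linear catamorphisms, all three remedies can fail on an elementary fact about sorting. The same example allows us to measure how much information about a list a proof must retain.

We obtain the following results, all for linear catamorphisms on lists of integers.

(i) We define *catamorphic models* and show that every successful run of $\mathcal T_{cata}$ yields one (Section 4).

(ii) We prove that invariants of width $w$ do not bound the number of swaps of nondeterministic Bubblesort at any length $n\ge3^{2w+1}$ (Section 5).

(iii) We derive a correct sorting program whose ordinary sortedness contract has no parameter-free catamorphic model. Nor can $\mathcal T_{cata}$ verify it, provided that its definitions apply each catamorphism at most once to each variable (Section 5).

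(iv) We show that, for each fixed length $n$, logarithmic width already gives a nearly quadratic bound, whereas the exact bound needs linear width (Section 6).

The proofs are in the appendices.

## 2 Preliminaries on Constrained Horn Clauses

We work with integers and lists of integers, and we encode booleans as integers. A *constraint* is a quantifier-free formula of linear integer arithmetic. A *clause* has the form $H\leftarrow c,A_1,\dots,A_r$, where $c$ is a constraint, the $A_i$ are atoms, and $H$ is an atom or *false*. In the latter case the clause is a *goal*. A *program* is a finite set of clauses without goals. An atom is *true* if it belongs to the least model of the program.

A relation on integers is *Presburger* if it is first-order definable in $(\mathbb Z,+,<,0,1)$. By quantifier elimination, every such relation is a boolean combination of linear inequalities and linear congruences with constant moduli (Cooper 1972).

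We write $UV$ for the concatenation of two lists, and $L_i$ for the $i$-th entry of $L$. An *inversion* of $L$ is a pair $i<j$ with $L_i>L_j$, and $\mathrm{inv}(L)$ is the number of inversions. The *pattern* of a list of distinct integers is obtained by replacing each entry by its rank.

## 3 A Motivating Example

In Figure 1, `steps(L,N)` holds if `N` consecutive swaps can be performed starting from `L`. We write $L\to M$ when `swap(L,M)` is true. The catamorphism `pairs` returns the length $n$ and the number $\binom n2$. Goal 7 holds because each swap removes exactly one inversion.

```
   /* Program */
1. swap([A,B|T],[B,A|T]) :- A>B.
2. swap([A|T],[A|U]) :- swap(T,U).
3. steps(L,N) :- N=0.
4. steps(L,N) :- N=N1+1, swap(L,M), steps(M,N1).
   /* Catamorphism */
5. pairs([],K,P) :- K=0 & P=0.
6. pairs([A|T],K,P) :- K=K1+1 & P=P1+K1, pairs(T,K1,P1).
   /* Contract */
7. false :- N>P, steps(L,N), pairs(L,K,P).
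```
*Figure 1. The set Exchange of CHCs.*

Suppose that we track the length, sum, extrema, element counts and sortedness of the list. Writing $\approx$ between lists on which these agree, we find a cycle:

$$[1,3,2]\approx[2,3,1]\to[2,1,3]\approx[3,1,2]\to[1,3,2].$$

The abstract program can therefore perform any number of swaps.

This cycle is easily removed by also tracking $\sum_i iL_i$, which increases at every swap. Indeed, $N\le\sum_i i\,(\max L-L_i)$ is an inductive invariant. However, it depends on the magnitude of the entries, so it gives no bound for a fixed length. To show that no other catamorphism does better, we will nest many copies of the cycle inside one another and let the entries drift.

## 4 Specifying Models using Catamorphisms

**Definition 1 (Linear catamorphisms).** A *linear catamorphism* is a function $h:\mathbb Z^k\times\mathit{list}\to\mathbb Z^m$ defined by

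$$h(X,[\,])=\mathit{base}(X),\qquad h(X,[a|T])=\mathit{combine}(X,a,h(X,T)),$$

where *base* and *combine* are total functions with Presburger graphs. The components of $X$ are its *parameters*, and its *width* is $k+m$.

Finitely many linear catamorphisms, including auxiliary ones applied to the tail, can be tupled into one. So Definition 1 covers the list schemata of De Angelis et al. (2022) whenever the base and combine functions are given by constraints, as they are in the examples of that paper.

A *contract* for a program predicate $p$ has the form

$$p(Z)\to c,\ h_1(X_1,T_1,Y_1),\dots,h_r(X_r,T_r,Y_r)\to d .$$

Here the $T_i$ are list variables of $Z$, and $Y_i$ is the value of the catamorphism $h_i$. The constraint $c$ mentions only the $X_i$ and the integer variables of $Z$. The constraint $d$ may also mention the $Y_i$.

**Definition 2 (Catamorphic models).** Fix a linear catamorphism $h$. The *$X$-summary* of a ground atom consists of $X$, the integer arguments of the atom, and the value $h(X,L)$ for each list argument $L$.

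A set $I$ of ground atoms is *$h$-definable* if there are sets $R_p$ of integer tuples such that an atom with predicate $p$ is in $I$ exactly when, for every $X$, its $X$-summary is in $R_p$. A *catamorphic model* of a program and its contracts is a model of both that is $h$-definable for some linear $h$.

The sets $R_p$ need not be linear, or even computable. Lower bounds for catamorphic models are therefore independent of the solver. Some restriction on $h$ is necessary: with multiplication, a pairing function gives an injective catamorphism, and then every set of atoms is definable.

Definition 2 immediately gives the following property of an $h$-definable set $I$.

> **Closure.** If for every $X$ some atom of $I$ has the same predicate and $X$-summary as $A$, then $A\in I$.

We recall how $\mathcal T_{cata}$ works. Its input has one contract for each program predicate $p$. It constructs a *maximal definition*

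$$\mathit{newp}(U)\leftarrow g_p,\ p(Z),\ \mathit{Catas}_p ,$$

where $g_p$ is a constraint, $\mathit{Catas}_p$ is a conjunction of catamorphism atoms on the lists in $Z$, and $U$ consists of the integer variables of the body. Three procedures produce the output.

- *Unfold* resolves $p(Z)$ with the program clauses and evaluates the catamorphisms on constructor terms.
- *Apply-Contracts* adds the missing catamorphism atoms from the contracts of the body atoms. It tests whether the constraint of the clause ensures that the new parameters can satisfy the constraints $c$ of these contracts. If so, it adds both the $c$'s and the $d$'s.
- *Fold* replaces each program atom, say for $q$, by $\mathit{newq}(U)$ and deletes the catamorphism atoms. It requires that $g_q$ be entailed and that the catamorphism atoms on the arguments of $q$ be among $\mathit{Catas}_q$. The goals that express the contracts are folded too.

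We read the algorithm as its soundness requires: no clause obtained by unfolding a maximal definition is discarded. In particular, a clause that fails the test is kept without the added constraints.

**Theorem 1 (Models produced by $\mathcal T_{cata}$).** *Suppose that all catamorphisms in the contracts are linear. If the output of $\mathcal T_{cata}$ is satisfiable, then the program and its contracts have a catamorphic model.*

The proof is in Appendix A. The models produced by the affine templates of Katsura et al. (2025, Theorem 1) are also catamorphic, with no parameters.

**Definition 3 (Invariants).** An *invariant of width $w$* is a set $I$ of `steps` atoms, written as pairs $(L,N)$, such that:

(i) $I$ is $h$-definable for a linear $h$ of width $w$;

(ii) $(L,0)\in I$ for every $L$;

(iii) if $L\to M$ and $(M,N)\in I$, then $(L,N+1)\in I$.

It *proves the bound $b$ at length $n$* if $N\le b$ for all $(L,N)\in I$ with $|L|=n$.

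Every catamorphic model of clauses 1–4 interprets `steps` by an invariant, because it contains all true `swap` atoms.

## 5 Lower Bounds for Catamorphism-based Verification

We first generalize the cycle of Section 3.

**Definition 4 (Nests).** A *$0$-nest* is a list with one entry. For $d\ge1$, a *$d$-nest* is a list $ABC$ of distinct integers, where $A$, $B$ and $C$ are $(d-1)$-nests, such that:

(i) the entries of $B$ are either all larger or all smaller than all entries of $AC$;

(ii) some entry of $A$ is smaller than some entry of $C$.

A $d$-nest has length $3^d$. One exists for every $d$: take $A$ below $C$ and $C$ below $B$.

Let $L=UV$ have distinct entries. A *crossing pair* is a pair of entries $a<c$, with $a$ in $U$ and $c$ in $V$, such that no entry of $L$ has a value between them. To *transpose* the pair is to interchange $a$ and $c$. This is not a step of the program, and it adds exactly one inversion.

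**Lemma 1 (Regeneration of nests).** *Split a $d$-nest just after its central entry. There are $d$ disjoint crossing pairs such that, after any one of them is transposed, a $d$-nest can be reached by zero or more swaps.*

**Example 1 (Exchange, continued).** For the $2$-nest $[1,3,2,\ 7,9,8,\ 4,6,5]$, the pairs are $(3,4)$ and $(7,8)$. Transposing the first gives another $2$-nest. Transposing the second turns the middle third into $[8,9,7]$, and one swap then gives the $1$-nest $[8,7,9]$. □

A catamorphism can detect every transposition, as $\sum_i iL_i$ does. But it cannot detect them all if we may also adjust the entries. For $G\ge2$, call a list *$G$-sparse* if its entries, taken in ascending order, satisfy $y_1\ge G$ and $y_{i+1}\ge Gy_i$.

**Lemma 2 (Undetected transpositions).** *Let $h$ be linear of width $w$. For all $n$ and $G\ge 2$ there is $G^*\ge G$ with the following property. Let $L=UV$ be a $G^*$-sparse list of length $n$, and let $X$ be arbitrary. Then, for all but at most $2w$ crossing pairs, there is a $G$-sparse list $L'$ such that $h(X,L')=h(X,L)$ and $L'$ has the pattern of $L$ with that pair transposed.*

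The number $G^*$ does not depend on $X$, so the parameters may be chosen with full knowledge of the list. If $d>2w$, then for every $X$ one of the pairs of Lemma 1 goes undetected. Iterating this observation gives arbitrarily long spurious runs.

**Lemma 3 (Spurious runs).** *Let $h$ be linear of width $w$, and let $n\ge3^{2w+1}$. There are nonempty sets $\mathcal L_0,\mathcal L_1,\dots$ of unsorted lists of length $n$ such that, for every $L\in\mathcal L_{t+1}$ and every $X$, there are lists $L'$ and $M$ with*

$$h(X,L')=h(X,L),\qquad L'\to M,\qquad M\in\mathcal L_t .$$

**Theorem 2 (Logarithmic width is necessary).** *An invariant of width $w$ proves no bound at any length $n\ge3^{2w+1}$.*

Theorems 1 and 2 have the following consequence.

**Corollary 1.** *Consider a contract for `steps(L,N)` that implies $N\le f(|L|)$ for some function $f$. Together with clauses 1–4, it has no catamorphic model. If all catamorphisms are linear, the output of $\mathcal T_{cata}$ is unsatisfiable, whatever the other contracts and the generalization operator.*

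Thus weakening goal 7 to $N\le2^n$ does not help. Neither does strengthening it in the hope of making it inductive.

The obstacle also affects contracts that say nothing about cost. The program of Figure 2 stops when the list is sorted or a budget of swaps is exhausted. Here `ordered` is a program predicate true exactly of the sorted lists. The program predicate `budget(L,N)` computes $N=f(|L|)$ for some $f$ with $f(n)\ge\binom n2$. The catamorphism `is_asorted` tests for ascending order, so the contract is valid.

```
 8. run(N,L,L) :- N=0.
 9. run(N,L,L) :- ordered(L).
10. run(N,L,S) :- N>0 & N1=N-1, swap(L,M), run(N1,M,S).
11. sort(L,S) :- budget(L,N), run(N,L,S).
    :- spec sort(L,S) ==> is_asorted(S,B) => B.
```
*Figure 2. A sorting program and its sortedness contract.*

**Theorem 3 (An unverifiable sortedness contract).** *The program and contract of Figure 2 have no catamorphic model without parameters. Moreover, let the auxiliary contracts use any linear catamorphisms, with or without parameters. If the maximal definition for `run` applies no catamorphism twice to the same variable, then the output of $\mathcal T_{cata}$ is unsatisfiable.*

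The last condition allows renamed copies of a catamorphism. It only ensures that *Fold* matches atoms unambiguously. The proofs for this section are in Appendix B.

## 6 Tightness of the Lower Bound

By Theorem 2, any bound at length $n$ requires width greater than $(\log_3n-1)/2$. A constant multiple of this width already gives a polynomial bound, with exponent as close to 2 as desired.

**Theorem 4 (Logarithmic width is sufficient).** *For all $n\ge2$ and $0<\varepsilon\le1$, there is an invariant of width $O(\varepsilon^{-2}\log n)$ that proves the bound $n^{\varepsilon}\binom n2$ at length $n$. It has at most one parameter, and $R_{\mathtt{steps}}$ is a constraint. The implied constant is absolute.*

The parameter encodes an approximate ranking of the entries within overlapping windows of every scale, and the catamorphism checks this ranking. The catamorphism depends on $n$, as it must, and its constraints may be very large.

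Taking $\varepsilon=\ln(1+\eta)/\ln n$, for $0<\eta\le1$, shows that width $O(\eta^{-2}\log^3n)$ proves the bound $(1+\eta)\binom n2$. Removing the factor $1+\eta$ is much more expensive.

**Theorem 5 (Width of the exact bound).** *Every invariant that proves the bound $\binom n2$ at length $n$ has width at least $(n-1)/4$. Width $n+1$ suffices.*

The same argument applies to deterministic programs, for instance versions of Bubblesort and Insertionsort that return only their number of swaps.

**Corollary 2.** *Let $p$ and $q$ be program predicates true exactly of the pairs $(L,\mathrm{inv}(L))$. Add the clause `both(L,N1,N2) :- p(L,N1), q(L,N2)`. The valid contract `N1=N2` for `both` has no catamorphic model.*

The proofs for this section are in Appendix C.

## 7 Related Work and Conclusions

De Angelis et al. (2022) remark that the converse of their soundness theorem fails. This leaves open whether a failure can always be repaired by better contracts. Corollary 1 shows that, with linear catamorphisms, it cannot. Their later algorithm (De Angelis et al. 2024) preserves satisfiability by keeping the list arguments. Our results are consistent with this, since they concern models that access lists only through catamorphisms.

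Katsura et al. (2025) refine affine catamorphisms of increasing dimension until the abstraction becomes satisfiable. On Figures 1 and 2 this search cannot succeed. Nor can it succeed with the disjunctive templates that they propose as future work, as long as these stay within linear arithmetic.

Rustenholz et al. (2026b) observe that size abstraction may introduce non-termination, and that a general theory of this effect is missing. Lemma 3 gives a quadratic program for which every linear catamorphic abstraction has runs of unbounded length on inputs of one fixed length.

The closest inexpressibility results known to us are those of Kostyukov et al. (2021), who compare first-order invariants, invariants with size constraints, and tree automata. Theorem 2 instead ranges over all linear catamorphisms, with unbounded values, quantified parameters and arbitrary relations, and it has a matching upper bound. Our treatment of parameters follows the use of universally quantified invariants for arrays (Bjørner et al. 2013; Monniaux and Gonnord 2016).

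In data streams, counting inversions exactly needs linear space, while approximating their number needs much less (Ajtai et al. 2002). Theorems 4 and 5 show a similar contrast, and the use of quantiles in Appendix C is borrowed from that literature. The streaming results do not imply ours: our registers hold unbounded integers, and an approximate count need not decrease at every swap. Moreover, Theorem 2 excludes every bounded potential definable in this way, however unrelated to the number of inversions.

The cycle of Section 3 lists the patterns formed by the vertices of a rotating equilateral triangle. Reading permutations off a rotating point set is the idea behind allowable sequences (Goodman and Pollack 1980).

Our lower bounds concern the given predicates, and they do not cover proofs that add ghost arguments. We leave open whether Figure 2 has a catamorphic model with unrestricted use of parameters. Such a model could relate the current list to the final one in ways that the runs of $\mathcal T_{cata}$ considered in Theorem 3 cannot.

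## Appendix A

**Proof of Theorem 1.** Let $J$ be a model of the output. Let $h$ tuple the catamorphism atoms of all maximal definitions, each with its own parameters. If a definition uses a parameter variable in more than one place, regard the resulting equalities as part of $g_p$. A summary of a $p$-atom then determines values for $U$. Put the summary in $R_p$ if $g_p\to\mathit{newp}(U)$ holds in $J$, and let $I$ be the set defined by these $R_p$.

*(a) $I$ satisfies the contracts.* The goal for $p$ is folded into $\mathit{false}\leftarrow\neg d,c,\mathit{newp}(U)$, where $\neg d\wedge c$ entails $g_p$. Suppose that a $p$-atom violates the contract for some parameter values. Extend these values to $X$, giving the value 0 to all remaining parameter variables. The $X$-summary satisfies $\neg d\wedge c$, and hence $g_p$. Since $J$ satisfies the folded goal, the summary falsifies $\mathit{newp}(U)$. So it is not in $R_p$, and the atom is not in $I$.

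*(b) $I$ satisfies the program.* Take a ground instance of a clause for $p$ whose body holds in $I$. Take any $X$ for which the summary of the head satisfies $g_p$. Give every catamorphism its actual value. This valuation satisfies the constraint and the catamorphism atoms of one of the clauses produced by *Unfold*.

If the test of *Apply-Contracts* succeeds, choose the new parameters so that the added constraints $c$ hold. The added constraints $d$ then hold by (a). If the test fails, choose these parameters arbitrarily.

*Fold* replaces each body atom by some $\mathit{newq}(U)$. Give the value 0 to parameters that occur only in the definition of $\mathit{newq}$. The resulting summary is in $R_q$, because the atom is in $I$, and it satisfies $g_q$. So the body of the output clause holds in $J$, and therefore its head does. Thus the $X$-summary of the original head is in $R_p$. □

## Appendix B

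**Proof of Lemma 1.** We use induction on $d$. The case $d=0$ is empty. Let $ABC$ be a $d$-nest.

The split of $ABC$ is also the split of $B$ just after its central entry. By condition (i), the $d-1$ pairs given by induction for $B$ are crossing pairs of $ABC$. Transposing one of them and then swapping within $B$ gives a $(d-1)$-nest with the same entries as $B$. Hence it gives a $d$-nest.

For the remaining pair, list the entries of $AC$ in ascending order. By (ii), some entry of $A$ is immediately followed by an entry of $C$. By (i), the two form a crossing pair. Transposing it preserves (i) and the patterns of the three parts, which we still call $A$, $B$, $C$. If (ii) still holds, we have a $d$-nest. Otherwise $A$ is entirely above $C$, and there are two cases.

- If $B$ is above both, swaps move $B$ past $C$ and give $ACB$. Its middle part is below the other two, and $A$ is below $B$.
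- If $B$ is below both, swaps move $A$ past $B$ and give $BAC$. Its middle part is above the other two, and $B$ is below $C$.

In both cases the result is a $d$-nest. □

**Proof of Lemma 2.** We may fix $r=|V|$ and afterwards take the largest $G^*$ over $r\le n$. We will change only $V$. Note that $h(X,V')=h(X,V)$ implies $h(X,UV')=h(X,UV)$.

*Constants.* The relation $h(X,V)=z$ on the points $x=(X,z,V)\in\mathbb Z^{w+r}$ is Presburger. Write it as a boolean combination of congruences modulo some $D_0$ and inequalities $\ell(x)\ge\beta$. Here $\ell$ ranges over a finite set $\Lambda$ of homogeneous linear forms. Add all coordinate forms to $\Lambda$. For every $\Gamma\subseteq\Lambda$ and $\ell\in\Lambda$, make one choice:

- if $\ell$ is in the rational span of $\Gamma$, fix an expression of $\ell$ as a linear combination of $\Gamma$;
- otherwise, fix $\delta\in\mathbb Q^{w+r}$ with $\ell(\delta)=1$ and $f(\delta)=0$ for all $f\in\Gamma$.

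There are finitely many choices. Let $K\ge1$ be an integer that bounds:

- every $|\beta|$;
- every $|f(\delta)|$ with $f\in\Lambda$;
- in every fixed combination, the sum of the absolute values of the coefficients, and $1/|\lambda|$ for each nonzero coefficient $\lambda$.

Let $D$ be a positive integer with $D\delta\in D_0\mathbb Z^{w+r}$ for every fixed $\delta$. Put

$$\theta=4K^2+D+2G,\qquad G^*=\theta^4 .$$

*The exceptional pairs.* Let $L=UV$ and $X$ be given, and put $x=(X,h(X,V),V)$. Let $v_1<\dots<v_r$ be the entries of $V$, let $e_j$ be the coordinate form of $v_j$, and put $v_0=1$. Define

$$\Lambda_j=\{\ell\in\Lambda:|\ell(x)|\le\theta v_j\},\qquad F_j=\operatorname{span}\Lambda_j .$$

Then $F_0\subseteq\dots\subseteq F_r$ and $e_j\in F_j$. Also $e_j\notin F_{j-1}$, since otherwise $v_j\le K\theta v_{j-1}$, contrary to sparseness. So the dimension grows at each of the $r$ steps. As $\dim F_r\le w+r$, it grows by more than 1 for at most $w$ indices $j$.

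Let $\Pi$ be the span of the $w$ coordinate forms of $X$ and $z$. The dimension of $F_j\cap\Pi$ grows for at most $w$ indices. Hence all but at most $2w$ indices $j$ satisfy

$$F_j=F_{j-1}\oplus\mathbb Qe_j\qquad\text{and}\qquad F_j\cap\Pi=F_{j-1}\cap\Pi. \tag{1}$$

Each entry of $V$ belongs to at most one crossing pair. It therefore suffices to treat a crossing pair $(a,c)$ where $c=v_j$ and $j$ satisfies (1).

*The new list.* We have $e_j\notin F_{j-1}+\Pi$. Indeed, suppose $e_j=f+\pi$ with $f\in F_{j-1}$ and $\pi\in\Pi$. Then $\pi\in F_j\cap\Pi\subseteq F_{j-1}$, so $e_j\in F_{j-1}$, which is false. Thus one of the fixed vectors $\delta$ has $e_j(\delta)=1$ and is annihilated by $F_{j-1}+\Pi$.

Let $b$ be the largest entry of $L$ below $a$, or 1 if there is none. Since $a$ lies in $U$ and immediately precedes $c$ in value, $v_{j-1}\le b$. Choose $c'\equiv c\pmod D$ with $\theta^2b\le c'\le2\theta^2b$, and put

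$$x'=x-(c-c')\,\delta .$$

This integer point is congruent to $x$ modulo $D_0$. It has the same $X$, $z$ and $v_1,\dots,v_{j-1}$ as $x$, and it has $c'$ in place of $c$. Let $V'$ be its list part, and put $L'=UV'$.

Since $a\ge\theta^4b$, we have $Gb\le c'$ and $Gc'\le a$. Every entry $y>c$ of $L$ changes by at most $Kc\le y/2$, and $\theta^4/3\ge G$. Hence $L'$ is $G$-sparse. Its pattern differs from that of $L$ only in that $c'$ is just below $a$, as required.

*The value of $h$.* We show that $x$ and $x'$ satisfy the same inequalities $\ell\ge\beta$.

If $\ell\notin\Lambda_j$, then $|\ell(x)|>\theta c$ and $|\ell(x')-\ell(x)|\le Kc$. So $\ell(x)$ and $\ell(x')$ have the same sign, and both exceed $K$ in absolute value.

If $\ell\in\Lambda_j$, then by (1) we have a fixed expression $\ell=\lambda e_j+f$, where $f$ is a combination of $\Lambda_{j-1}$. Thus

$$\ell(x)=\lambda c+f(x),\qquad\ell(x')=\lambda c'+f(x),\qquad|f(x)|\le K\theta b .$$

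If $\lambda=0$, the two values are equal. Otherwise $|\lambda|c>|\lambda|c'\ge\theta^2b/K\ge4K\theta b$. Both values then have the sign of $\lambda$ and exceed $K$ in absolute value.

The congruences are also preserved. Hence $h(X,V')=z=h(X,V)$. □

**Proof of Lemma 3.** Put $d=2w+1$. Call a list of $n$ distinct integers *good* if it consists of a $d$-nest preceded by $n-3^d$ entries smaller than all those of the nest. Call it *ready* if a good list can be reached from it by zero or more swaps. Both properties depend only on the pattern. Ready lists are unsorted, because good lists are unsorted and sorted lists admit no swap.

Let $G_0=2$, and obtain $G_{t+1}$ from $G_t$ by applying the map $G\mapsto G^*$ of Lemma 2 a total of $\binom n2$ times. Let $\mathcal L_t$ be the set of $G_t$-sparse ready lists. It is nonempty, since every pattern has sparse realizations.

Fix $L\in\mathcal L_{t+1}$ and $X$. Starting from $L$, repeat the following step for as long as the current list has no swap leading to a ready list.

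The current list is ready, so in this situation it must be good. Split it after the central entry of its nest. The $2w+1$ pairs of Lemma 1 are crossing pairs of the whole list, and Lemma 2 applies to at least one of them. Replace the current list by the list that Lemma 2 provides. The new list is ready, has the same value of $h(X,\cdot)$, and has one more inversion.

The choice of $G_{t+1}$ permits $\binom n2$ such steps. The process must stop before that, because $L$ has at least one inversion and no list has more than $\binom n2$. It ends with a $G_t$-sparse list $L'$ such that $L'\to M$ for some ready $M$. Since $M$ has the same entries as $L'$, it is in $\mathcal L_t$. □

**Proof of Theorem 2.** Let $I$ be an invariant defined by $h$. We show by induction on $t$ that $(L,t)\in I$ for every $L\in\mathcal L_t$. This holds for $t=0$ by Definition 3.

Let $L\in\mathcal L_{t+1}$. For every $X$, take $L'$ and $M$ from Lemma 3. Then $(M,t)\in I$, so $(L',t+1)\in I$, and this atom has the same $X$-summary as $(L,t+1)$. By Closure, $(L,t+1)\in I$. Every $\mathcal L_t$ is nonempty, so $I$ proves no bound at length $n$. □

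**Proof of Theorem 3.** Suppose that either assertion fails. We first show that there is a catamorphic model with the following three properties.

1. For all $X$ and $N>0$ there is an $X'$ such that, for all $L\to M$ and all $S$: if the $X'$-summary of `run(N-1,M,S)` is in $R_{\mathtt{run}}$, so is the $X$-summary of `run(N,L,S)`.
2. For every $N$ there is an $X'$ such that, for all $L$ with $f(|L|)=N$ and all $S$: if the $X'$-summary of `run(N,L,S)` is in $R_{\mathtt{run}}$, then the $0$-summary of `sort(L,S)` is in $R_{\mathtt{sort}}$.
3. If $S$ is unsorted, the $0$-summary of `sort(L,S)` is not in $R_{\mathtt{sort}}$.

For a model without parameters, these follow directly from clause 10, clause 11 and the contract.

For $\mathcal T_{cata}$, take the model of Appendix A. Property 3 is the argument of part (a), since the contract has no parameters. For properties 1 and 2, apply the argument of part (b) to clauses 10 and 11. The `swap` and `budget` atoms are true, and hence in the model. Two observations are needed for the `run` atom.

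First, its parameter values can be chosen independently of the lists. The parameters inherited from the head are components of $X$. The new ones only have to satisfy the constraints $c$, which mention parameters and integer arguments but no catamorphism values. A choice that works for one instance therefore works for all instances with the same $X$ and $N$.

Second, part (b) needs only this one summary of the atom. Each catamorphism atom in the contract for `run` has a unique match in the maximal definition. So it is matched in the same way in the clause and in the goal. The folded goal then shows that this summary satisfies $d$ if it satisfies $c$ and belongs to $R_{\mathtt{run}}$.

Now let $w$ be the width of the catamorphism $h$ of the model, and put $n=3^{2w+1}$ and $N=f(n)$. Choose $X_N$ by property 2. For $t=N,\dots,1$, choose $X_{t-1}$ from $X_t$ and $t$ by property 1. Starting from any $L^{(N)}\in\mathcal L_N$, Lemma 3 gives lists with

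$$h(X_t,\tilde L^{(t)})=h(X_t,L^{(t)}),\qquad\tilde L^{(t)}\to L^{(t-1)}\in\mathcal L_{t-1}.$$

Put $S=L^{(0)}$, which is unsorted. The atom $\mathtt{run}(0,L^{(0)},S)$ is true, so its $X_0$-summary is in $R_{\mathtt{run}}$. By property 1 and the displayed equality, induction shows that the $X_t$-summary of $\mathtt{run}(t,L^{(t)},S)$ is in $R_{\mathtt{run}}$ for every $t\le N$. For $t=N$, properties 2 and 3 give a contradiction. □

## Appendix C

**Proof of Theorem 5 and Corollary 2.** Let $h$ have width $w$, and let $n\ge4w+2$. Take a sufficiently sparse list $L=UV$ of length $n$, where $U$ holds the entries of odd rank and $V$ those of even rank. It has at least $2w+1$ crossing pairs. By Lemma 2, for every $X$ there is an $L'$ with $h(X,L')=h(X,L)$ and $\mathrm{inv}(L')=\mathrm{inv}(L)+1$.

By Closure, every $h$-definable relation that contains all pairs $(M,\mathrm{inv}(M))$ also contains $(L,\mathrm{inv}(L)+1)$. Applying this to $p$, and using the true atom $q(L,\mathrm{inv}(L))$, proves Corollary 2.

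Every invariant is such a relation. The descending rearrangement of $L$ reaches $L$ in $\binom n2-\mathrm{inv}(L)$ swaps, so the invariant pairs it with $\binom n2+1$. Thus proving the bound $\binom n2$ requires $n\le4w+1$.

Conversely, a catamorphism of width $n+1$ can store the length and the first $n$ entries. Then $|L|=n\Rightarrow N\le\mathrm{inv}(L)$ is a constraint on the summary, and it defines an invariant. □

**Proof of Theorem 4.** Let $q$ be a power of two with $3500/\varepsilon\le q<7000/\varepsilon$, and put $\kappa=q^2$. If $n\le\kappa$, use the invariant just given. Assume $n>\kappa$.

The *key* of the $i$-th entry of a list of length $n$ is $nL_i+i$. Keys are distinct. A swap moves the entry with the larger key to the right, and it does not change the key order of any two entries.

*Blocks.* Let $s^*$ be the least power of two with $s^*\ge n$. For $s\in\{\kappa,2\kappa,4\kappa,\dots,s^*\}$, a *block of size $s$* is an integer interval $(is,(i+1)s]$ that meets $[1,n]$. There are at most $\log_2n$ sizes.

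The *core* and the *window* of a block are obtained by extending it on both sides by $s$ and by $2s$ positions, respectively, and intersecting with $[1,n]$. A window has at most $5s$ positions, and a position lies in at most five windows of each size. The *parent* of a block is the block of size $2s$ that contains it. The window of a block is contained in the core of its parent.

*Sketches.* A *sketch* specifies, for each block of each size $s$:

- a label in $\{1,\dots,5\kappa\}$ for every position of its window;
- a set of *marked* positions of the window;
- a counter in $\{0,\dots,s/q-1\}$.

It *fits* $L$ if, in every window, a smaller label implies a smaller key.

To *reset* a block for a given list, clear its marks and its counter. Then divide the entries of its window, in key order, into groups of $5s/\kappa$ (the last may be smaller) and label the groups $1,2,\dots$. Blocks of the least size $\kappa$ are an exception: after every reset or update, their labels are the exact key ranks within the window. Resetting all blocks gives the *fresh* sketch of the list, which fits it.

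Suppose that a sketch fits $L$ and that $L\to M$. We *update* it as follows, in every block.

1. Labels and marks move with their entries. They are discarded when an entry leaves the window.
2. An entry that enters the window is marked. It receives the largest label of an entry of smaller key in the window, or 1 if there is none.
3. A marked entry that moves into the core is unmarked, and the counter is incremented.
4. If the counter reaches $s/q$, the block and all its descendants are reset for $M$.

The updated sketch fits $M$. Consider the finite graph whose vertices are the sketches and whose edges are all possible updates. Let $u(\sigma)\in\mathbb N\cup\{\infty\}$ be the supremum of the lengths of the walks that start at $\sigma$.

*The invariant.* Let $I$ contain all $(L,N)$ with $|L|\ne n$. For $|L|=n$, put $(L,N)$ in $I$ if $N\le u(\sigma)$ for every $\sigma$ that fits $L$.

Clearly $(L,0)\in I$. Suppose that $L\to M$, that $(M,N)\in I$, and that $\sigma$ fits $L$. Its update $\sigma'$ fits $M$, so $u(\sigma)\ge u(\sigma')+1\ge N+1$. Hence $(L,N+1)\in I$.

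Let the parameter $X$ be the number of a sketch. A catamorphism can test whether this sketch fits. It keeps the length read so far, which determines the current position, and a flag. For each window containing that position and each label, it also keeps the least and the greatest key read so far. It compares each new key with these values and clears the flag on a violation.

Registers are reused for disjoint windows, so the width is at most $50\kappa\log_2n+3$. Only finitely many values of $X$ and of the position matter. Hence *combine* and $R_{\mathtt{steps}}$ are finite case distinctions, expressible by constraints.

It remains to show that every walk from a fresh sketch has length at most $n^\varepsilon\binom n2$.

*Tokens and stays.* Fix such a walk, and a witnessing list and swap for each edge. Different edges may have unrelated lists. We therefore place $n$ *tokens* on the positions and let the swaps move them.

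The resets of a block $B$ divide the walk into the *epochs* of $B$. A swap that causes a reset belongs to the epoch that it ends. Every epoch of $B$ lies within an epoch of its parent. A *stay* in $B$ is a token together with a maximal period, within one epoch, during which it is in the window of $B$. A stay is *initial* if it begins with the epoch. It is *central* if the token is in the core at some time during the stay.

We use three facts about one epoch of a block of size $s$.

**(F1)** At most $s/q$ stays are central and not initial, since each of them increments the counter.

**(F2)** If $s>\kappa$, each stay has a constant label, and at most $5s/\kappa$ initial stays share a label.

**(F3)** Two stays with different labels are swapped at most once.

To see (F3), note that the sketch fits the witnessing list, so the larger label moves to the right. The order of the two labels does not change during the stays. For $s>\kappa$ this is (F2). For $s=\kappa$ the labels are distinct, so their order is the key order of the witnessing list, which the update preserves.

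Say that $B$ *sees* a swap if both positions are in the core of $B$ and have different labels in $B$. Let $\nu_s$ be the number of swaps of the walk that are seen by some block of size $s$. Let $E_s$ be the total number of epochs of blocks of size $s$. Every swap is seen by a block of size $\kappa$, so the walk has length $\nu_\kappa$.

In the next two steps, $B$ has size $s<s^*$ and parent $P$. Every stay in $B$ lies within a central stay in $P$.

*Counting epochs.* By (F1) and (F2), in one epoch of $P$ at most $10s/q^2+2s/q\le s/2$ central stays share a label.

Consider a token that increments the counter of $B$. Since it last entered the window of $B$, it has moved a net distance $s$ inside that window, and hence inside the core of $P$. Its swaps with any one stay in $P$ alternate in direction, so they contribute at most 1 to this distance. Stays with its own label in $P$ therefore contribute at most $s/2$. Thus at least $s/2$ of its swaps are seen by $P$.

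Each swap involves two tokens. So an epoch that is ended by the counter of $B$ contains at least $s^2/(4q)$ swaps that lie in the window of $B$ and are seen by $P$. Each swap lies in at most five windows of blocks of size $s$. Finally, an epoch of $B$ that is not started by its own counter starts together with an epoch of $P$. Hence

$$E_s\le2E_{2s}+20q\,\nu_{2s}/s^2. \tag{2}$$

*Counting swaps.* Fix an epoch of $B$. A swap seen by $B$ but not by $P$ involves two central stays in $B$ that have the same label in $P$. By (F3), it suffices to count such pairs of stays.

Call a central stay in $B$ *old* if it is initial and lies within an initial stay in $P$, and *new* otherwise. There are at most $5s+s/q$ central stays in $B$. By (F1) for $B$ and for $P$, at most $3s/q$ of them are new. By (F2), at most $10s/q^2$ old stays share a label in $P$. The number of pairs is therefore at most

$$\Bigl(5s+\frac sq\Bigr)\frac{10s}{q^2}+\frac12\Bigl(\frac{3s}q\Bigr)^2\le\frac{60s^2}{q^2}.$$

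Putting $\mu_s=60E_s s^2/q^2$, we obtain $\nu_s\le\nu_{2s}+\mu_s$.

*Solving the recurrences.* By (2), $\mu_s\le\mu_{2s}/2+1200\,\nu_{2s}/q$. Therefore

$$\nu_s+\mu_s\le\nu_{2s}+2\mu_s\le\Bigl(1+\frac{2400}q\Bigr)(\nu_{2s}+\mu_{2s}).$$

The window of the unique block of size $s^*$ is $[1,n]$, so this block has a single epoch. By (F3), $\nu_{s^*}\le\binom n2$. Also $\mu_{s^*}\le240n^2/q^2\le\frac{2400}q\binom n2$. There are at most $\log_2n$ sizes, so

$$\nu_\kappa\le\Bigl(1+\frac{2400}q\Bigr)^{\log_2n}\binom n2\le n^{3500/q}\binom n2\le n^\varepsilon\binom n2 .\qquad\square$$
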